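\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Lin}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\At}{\mathit{At}}
\newcommand{\up}{{\uparrow}}

\title{Representing information algebras of coherent sets of gambles\\ by sets with the same structure of questions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the information algebra of coherent sets of gambles, on any possibility space and for any family of partitions, embeds into an algebra of sets whose partitions have the same joins, the same conditional independences and, more generally, the same \emph{dependencies} as the original ones. A product space is represented on a product space. Hence gambles and sets obey the same universal laws of combination and extraction over any class of spaces defined by dependencies, and over the class of product spaces. On a single space, we obtain an exact criterion for every inequality whose more informative side uses each argument at most once. The representation does not follow from the information algebra axioms: for three variables we exhibit a law of gambles that fails in a finite atomistic information algebra. The representation also covers coherent lower previsions and sets of desirable gamble sets.
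\end{abstract}

\section{Introduction and Overview}

Kohlas, Casanova and Zaffalon \cite{KCZa} proved that the coherent sets of gambles on a possibility space $\Omega$, together with the set of all gambles, form an atomistic information algebra $\Phi(\Omega)$ relative to a join-semilattice of partitions of $\Omega$. Thus combination and extraction of coherent sets satisfy a short list of axioms that also hold for intersection and saturation of subsets. The central axiom lets an extraction be performed in two steps when the partitions involved are conditionally independent. The authors also anticipated a representation of $\Phi(\Omega)$ by sets.

Representations by sets are now available. The same authors embedded $\Phi(\Omega)$ into the algebra of sets of its atoms \cite{KCZb}; see also \cite{CKZa,CKZb}, which treat lower previsions too. Kohlas and Schmid \cite{KS} represented every commutative information algebra by up-sets, continuing work in \cite{Kohlas}. In these constructions a possible world is itself a belief model, and its answer to a question $x$ is its marginal on $x$. But two marginals do not determine a joint model. So the new partition for $x\vee y$ is in general not the join of those for $x$ and $y$, and a product space is not represented on a product space.\footnote{Theorem 2 of \cite{KCZb} asserts that joins are preserved. This holds for joins computed within the image family, but not for the join of partitions; see Example~\ref{ex:atoms}.} A law of sets that relies on this structure cannot be carried over to gambles by these embeddings.

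In this paper we construct a representation that keeps the structure. It strengthens the theorem of \cite{KCZa} from a list of axioms to all universal laws.
\begin{enumerate}
\item For any $\Omega$ and any family of partitions, $\Phi(\Omega)$ embeds into the algebra of subsets of a space $U$ that satisfies exactly the same dependencies as $\Omega$. These include all statements of refinement, join, commutation and conditional independence. If $\Omega$ is a product, so is $U$ (Theorem~\ref{th:rep}).
\item Over a class of spaces defined by dependencies, or over all product spaces with a given index set, a universal sentence holds for gambles if and only if it holds for sets (Theorem~\ref{th:transfer}).
\item On a single space the same is true of inequalities with no repeated argument on the more informative side (Theorem~\ref{th:fixed}). The extraction theorem of \cite{KCZa} and its converse form one instance. The restriction on repetitions cannot be dropped.
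\item The laws so obtained go beyond the axioms. For three variables we give one that fails in an atomistic information algebra. Together with a theorem of Hodkinson and Mikul\'as \cite{HM}, the representation shows that no finite list of identities is complete for gambles on products of $n$ factors, for any finite $n\ge3$ (Theorem~\ref{th:axioms}).
\end{enumerate}

The idea is to use $\Omega$-valued uncertain quantities as possible worlds, rather than their belief models. Two such quantities do determine their pair. In probability theory, the realisation of couplings on a sufficiently rich sample space is familiar from saturated probability spaces \cite{HK} and from the transfer principle studied in \cite{Simpson}. Our construction follows the step-by-step method of algebraic logic \cite{HH}, and each step uses the blockwise suprema that appear in \cite{KCZa}. Dependencies and their behaviour under products come from database theory \cite{Fagin}, as does the method of testing an inequality on a canonical instance \cite{CM,ASU}.

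Sections~\ref{sec:des} and~\ref{sec:questions} contain the preliminaries. Section~\ref{sec:rep} gives the representation, and Section~\ref{sec:atoms} compares it with the one by atoms. Section~\ref{sec:laws} derives the laws, Section~\ref{sec:multi} specialises to product spaces, and Section~\ref{sec:other} treats other belief models. Longer proofs are in the Appendix. We assume the axiom of choice throughout.

\section{Desirability}\label{sec:des}

Let $\Omega$ be a non-empty set. We write $\Lin(\Omega)$, or $\Lin$, for the space of \emph{gambles}, the bounded real functions on $\Omega$. The non-negative gambles other than $0$ form the set $\Lin^+$.

\begin{definition}[\textbf{Coherent set of gambles} \cite{Walley}]
A set $\D\subseteq\Lin$ is \emph{coherent} if it includes $\Lin^+$, does not contain $0$, and is closed under sums and positive multiples.
\end{definition}

If $\D$ is coherent, both $\D$ and $\D\cup\{0\}$ are closed upwards in the pointwise order. The \emph{natural extension} $\mathcal{E}(H)$ of $H\subseteq\Lin$ consists of the non-empty finite sums of positive multiples of members of $H\cup\Lin^+$. It is coherent exactly when it omits $0$.

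Let $C(\Omega)$ be the family of coherent sets and put $\Phi(\Omega):=C(\Omega)\cup\{\Lin\}$. Every $H\subseteq\Lin$ is included in a least member $\mathcal{C}(H)$ of $\Phi(\Omega)$.

A coherent set is \emph{maximal}, or an \emph{atom}, if it contains $f$ or $-f$ for every $f\neq0$. Every coherent set is included in a maximal one \cite{CQ}. We denote the family of atoms by $\At(\Omega)$.

\begin{definition}[\textbf{Image}]
If $\G$ is a coherent set on a space $S$ and $\xi:S\to\Omega$ is onto, the \emph{image} of $\G$ is
\[
\xi_*\G:=\{f\in\Lin(\Omega):f\circ\xi\in\G\}.
\]
\end{definition}

Since $\xi$ is onto, $\xi_*\G$ is coherent, and it is maximal if $\G$ is. When $\xi$ projects a product onto a factor, we call the image the \emph{marginal}, and we identify a function on the factor with its composition with the projection.

\section{Questions and Dependencies}\label{sec:questions}

Fix a set $Q$ of questions.

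\begin{definition}[\textbf{Question system}]
A \emph{question system} is a non-empty set $\Omega$ with an equivalence relation $\equiv_x$ for every $x\in Q$. It is \emph{multivariate over $I$} if $Q$ is the power set of $I$ and, up to isomorphism, $\Omega=\prod_{i\in I}\Omega_i$ with $\equiv_T$ meaning agreement in all coordinates in $T$.
\end{definition}

The classes $[\omega]_x$ are the \emph{$x$-blocks}. The gambles that are constant on each $x$-block form the space $\Lin_x$. Powers $\Omega^n$ are question systems with the relations defined componentwise.

In \cite{KCZa} the partitions are closed under joins, where $\equiv_{x\vee y}$ is the intersection of $\equiv_x$ and $\equiv_y$. We do not need this assumption. Instead we treat it as one of many properties that a representation should preserve.

\begin{definition}[\textbf{Dependency}]
A \emph{dependency} is a sentence
\[
\forall w_1,\dots,w_m\ \bigl(\varphi(w_1,\dots,w_m)\Rightarrow\exists w_{m+1},\dots,w_n\ \psi(w_1,\dots,w_n)\bigr),
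\]
where $1\le m\le n$ and $\varphi,\psi$ are finite, possibly empty, conjunctions of formulas $w_i\equiv_xw_j$ and $w_i=w_j$.
\end{definition}

The statements that $y$ refines $x$, that $z$ is the join of $x$ and $y$, that $x$ has singleton blocks, and that $\equiv_x$ and $\equiv_y$ commute are all expressed by dependencies. So is conditional independence $\bot\{x_1,\dots,x_n\}\mid z$. It says that whenever $w_1,\dots,w_n$ lie in one $z$-block, that block contains a $w$ with $w\equiv_{x_j}w_j$ for all $j$. For $n=2$ we write $x_1\bot x_2\mid z$.

The following systems will carry the representation.

\begin{definition}[\textbf{System of uncertain quantities}]
Let $J$ be an infinite set and $\kappa$ an infinite regular cardinal. Let $U(\Omega,J,\kappa)$ be the set of maps $\xi:\Omega^J\to\Omega$ that depend on fewer than $\kappa$ coordinates and satisfy
\begin{equation}\label{eq:diag}
\xi(\omega,\omega,\dots)=\omega\qquad\text{for all }\omega\in\Omega.
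\end{equation}
We put $\xi\equiv_x\eta$ if $\xi(s)\equiv_x\eta(s)$ for all $s\in\Omega^J$.
\end{definition}

Condition \eqref{eq:diag} makes every $\xi$ onto, so that images of coherent sets are coherent. Unlike surjectivity alone, it is also inherited by the witnesses that a dependency requires.

\begin{lemma}\label{le:dep}
The systems $U(\Omega,J,\kappa)$ and $\Omega$ satisfy the same dependencies. If $\Omega$ is multivariate over $I$ and $\kappa>|I|$, then $U(\Omega,J,\kappa)$ is multivariate over $I$.
\end{lemma}

\section{Set Representation of Coherent Sets of Gambles}\label{sec:rep}

A question system $\Omega$ determines two algebras of the same signature.
\begin{enumerate}
\item The algebra $\Phi(\Omega)$ of \cite{KCZa} has null element $0:=\Lin$, unit $1:=\Lin^+$, and the operations of \emph{combination} and \emph{extraction}
\[
\D_1\cdot\D_2:=\mathcal{C}(\D_1\cup\D_2),\qquad \epsilon_x(\D):=\mathcal{C}(\D\cap\Lin_x).
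\]
\item The \emph{set algebra} $\Sets(\Omega)$ consists of all subsets of $\Omega$. Its null element is $\emptyset$, its unit is $\Omega$, combination is intersection, and extraction is the saturation $\sigma_x(A):=\bigcup_{\omega\in A}[\omega]_x$.
\end{enumerate}
In both, $a\le b$ means $a\cdot b=b$, that is, $b$ is at least as informative as $a$. This order is inclusion in $\Phi(\Omega)$ and reverse inclusion in $\Sets(\Omega)$. An \emph{embedding} is an injective map that preserves $0$, $1$, combination and every extraction.

One direction of the comparison is known. The following is \cite[Theorem 4]{KCZb}, applied to the family of all partitions.

\begin{proposition}\label{pr:sets}
The map $A\mapsto\D_A:=\{f\in\Lin:\inf_Af>0\}\cup\Lin^+$, with $\D_\emptyset=\Lin$, embeds $\Sets(\Omega)$ into $\Phi(\Omega)$.
\end{proposition}

For the other direction we use the surjective bounded morphisms of modal logic.

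\begin{definition}[\textbf{Covering}]
A surjection $\pi:U\to W$ between question systems is a \emph{covering} if $\pi([u]_x)=[\pi(u)]_x$ for all $u\in U$ and $x\in Q$.
\end{definition}

In that case $[u]_x$ meets $\pi^{-1}(A)$ exactly when $[\pi(u)]_x$ meets $A$. Hence $\pi^{-1}$ embeds $\Sets(W)$ into $\Sets(U)$. It also preserves complements and arbitrary unions and intersections.

We regard $C(\Omega)$ and $\At(\Omega)$ as question systems by putting
\[
\D\equiv_x\D'\iff\D\cap\Lin_x=\D'\cap\Lin_x.
\]
Here is the main result.

\begin{theorem}\label{th:rep}
For every question system $\Omega$ there are a system $U=U(\Omega,J,\kappa)$ and a coherent set $\G$ on $\Omega^J$ with the following properties.
\begin{enumerate}
\item $U$ and $\Omega$ satisfy the same dependencies. If $\Omega$ is multivariate over $I$, so is $U$.
\item The map $\pi:U\to C(\Omega)$, $\pi(\xi):=\xi_*\G$, is a covering.
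\item The map
\[
h(\D):=\{\xi\in U:f\circ\xi\in\G\text{ for all }f\in\D\}
\]
embeds $\Phi(\Omega)$ into $\Sets(U)$. Moreover, $h(\mathcal{C}(\bigcup_j\D_j))=\bigcap_jh(\D_j)$ for every family $(\D_j)$ in $\Phi(\Omega)$.
\end{enumerate}
\end{theorem}

Set algebras satisfy the information algebra axioms \cite[Section 7]{KCZb}. So, under the assumptions of \cite{KCZa} on the partitions, the theorem implies that $\Phi(\Omega)$ is an information algebra. Its proof does not use that fact.

Item 2 says that a quantity $\xi$ can be altered, without changing its answer to $x$, so as to have any belief model with the same marginal on $x$. The next lemma makes arbitrarily many such alterations at once, and the theorem is proved by iterating it.

\begin{lemma}\label{le:step}
Let $\G$ be coherent on a set $S$. For each $r$ in a set $R$, let $\xi_r:S\to\Omega$ be onto, let $x_r\in Q$, and let $\D_r\in C(\Omega)$ satisfy $\D_r\equiv_{x_r}(\xi_r)_*\G$. For $(s,v)\in S\times\Omega^R$ define
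\begin{equation}\label{eq:eta}
\eta_r(s,v):=\begin{cases}v_r&\text{if }v_r\equiv_{x_r}\xi_r(s),\\ \xi_r(s)&\text{otherwise.}\end{cases}
\end{equation}
Then there is a coherent set $\G'$ on $S\times\Omega^R$ with marginal $\G$ on $S$ such that $(\eta_r)_*\G'=\D_r$ for all $r\in R$.
\end{lemma}

\section{Atoms}\label{sec:atoms}

The representation in \cite{KCZb} sends $\D$ to the set of atoms that include it. It takes values in $\Sets(\At(\Omega))$, and the system $\At(\Omega)$ need not have the joins of $\Omega$.

\begin{example}\label{ex:atoms}
Let $\Omega=\{0,1\}^2$ and let $x,y$ ask for the two coordinates. Fix an atom $M$. For a strictly positive probability $p$, with expectation $p(f)$, the set
\[
M_p:=\{f:p(f)>0\}\cup\{f\in M:p(f)=0\}
\]
is an atom. Let $p$ be uniform, and let $q$ give mass $3/8$ to each of $00,11$ and $1/8$ to each of $01,10$. Their marginals agree, so $M_p\equiv_xM_q$ and $M_p\equiv_yM_q$. But $\mathbf{1}_{\{00,11\}}-5/8$ belongs to $M_q$ and not to $M_p$. Hence $M_p\not\equiv_{x\vee y}M_q$.
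\end{example}

The defect disappears on passing to a covering.

\begin{theorem}\label{th:atoms}
Items 1 and 2 of Theorem~\ref{th:rep} also hold with $\At(\Omega)$ in place of $C(\Omega)$ and with $\G$ maximal. In particular, $\Sets(\At(\Omega))$ embeds into the set algebra of a system with the same dependencies as $\Omega$.
\end{theorem}

\section{Laws of Combination and Extraction}\label{sec:laws}

A \emph{term} is built from \emph{letters} $X,Y,\dots$, which stand for pieces of information, by means of $0$, $1$, combination and the extractions. A \emph{universal sentence} is a Boolean combination of equations between terms, asserted for all values of the letters. It is an \emph{identity} if it consists of one equation.

Proposition~\ref{pr:sets} and Theorem~\ref{th:rep} give embeddings
\begin{equation}\label{eq:sandwich}
\Sets(\Omega)\longrightarrow\Phi(\Omega)\longrightarrow\Sets(U),
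\end{equation}
and universal sentences pass to subalgebras. With item 1 of Theorem~\ref{th:rep}, this proves the following result.

\begin{theorem}\label{th:transfer}
Let $\mathcal{K}$ be the class of all question systems satisfying a given set of dependencies, or the class of all multivariate systems over a given $I$.
\begin{enumerate}
\item An algebra embeds into $\Phi(\Omega)$ for some $\Omega\in\mathcal{K}$ if and only if it embeds into $\Sets(W)$ for some $W\in\mathcal{K}$.
\item A universal sentence holds in $\Phi(\Omega)$ for all $\Omega\in\mathcal{K}$ if and only if it holds in $\Sets(W)$ for all $W\in\mathcal{K}$.
\end{enumerate}
\end{theorem}

We turn to a single space. An identity amounts to two inequalities $t'\le t$. A term containing $0$ is constantly $0$, so for the rest of this section and in Corollary~\ref{co:links} we consider terms without $0$.

Each term has a rooted tree, whose edges are labelled by questions and whose nodes carry the occurrences of letters. The tree of $1$ is a single node, and the tree of a letter is a single node carrying it. For $t_1\cdot t_2$ we identify the roots of the two trees. For $\epsilon_x(t)$ we add a new root, joined to the old one by an edge labelled $x$.

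A \emph{realisation} of $t$ in $\Omega$ is a map $\rho$ from the nodes to $\Omega$ that sends the ends of every edge labelled $x$ to $x$-equivalent points. The \emph{anchors} of $t$ are its root and its occurrences of letters. For an anchor $a$, we write $\rho(a)$ for the value of $\rho$ at its node.

\begin{definition}[\textbf{Matching}]
A \emph{matching} for $t'\le t$ is a map $\mu$ from the anchors of $t'$ to those of $t$ that sends the root to the root and each occurrence of a letter to an occurrence of the same letter. Its dependency $\Delta_\mu$ says: for every realisation $\rho$ of $t$ there is a realisation $\rho'$ of $t'$ with $\rho'(a)=\rho(\mu(a))$ for all anchors $a$ of $t'$.
\end{definition}

\begin{theorem}\label{th:fixed}
Let $\Omega$ be a question system and let $t,t'$ be terms without $0$.
\begin{enumerate}
\item The inequality $t'\le t$ holds in $\Phi(\Omega^n)$ for every $n\ge1$ if and only if $\Omega$ satisfies $\Delta_\mu$ for some matching $\mu$.
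\item Suppose that no letter occurs twice in $t$, or that $\Omega^2$ is isomorphic to $\Omega$. Then the following are equivalent: $t'\le t$ holds in $\Phi(\Omega)$; it holds in $\Sets(\Omega)$; $\Omega$ satisfies $\Delta_\mu$ for some matching $\mu$.
\end{enumerate}
\end{theorem}

Here are three instances. The ``if'' part of the first is the extraction theorem of \cite{KCZa}, and that of the second, for $n=2$, is also proved there.

\begin{corollary}\label{co:ci}
Suppose the partitions of $\Omega$ are closed under joins, and say that $\D\in\Phi(\Omega)$ has support $x$ if $\epsilon_x(\D)=\D$.
\begin{enumerate}
\item $\epsilon_{y\vee z}(\D)=\epsilon_{y\vee z}(\epsilon_z(\D))$ for all $\D$ with support $x$ if and only if $x\bot y\mid z$.
\item $\epsilon_z(\D_1\cdots\D_n)=\epsilon_z(\D_1)\cdots\epsilon_z(\D_n)$ for all $\D_j$ with support $x_j$ if and only if $\bot\{x_1,\dots,x_n\}\mid z$.
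\item $\epsilon_{x_1}\circ\dots\circ\epsilon_{x_m}=\epsilon_{y_1}\circ\dots\circ\epsilon_{y_n}$ on $\Phi(\Omega)$ if and only if the relational product of $\equiv_{x_1},\dots,\equiv_{x_m}$ equals that of $\equiv_{y_1},\dots,\equiv_{y_n}$.
\end{enumerate}
\end{corollary}

Without the hypothesis in item 2 of Theorem~\ref{th:fixed}, gambles and sets on the same space may obey different laws.

\begin{example}\label{ex:helly}
Let $\Omega=\{0,1\}^2$ and let $x$ ask for the first coordinate. Three pairwise intersecting subsets of a two-point block have a common point. Therefore $\Sets(\Omega)$ satisfies
\[
\epsilon_x(X\cdot Y\cdot Z)\le\epsilon_x(X\cdot Y)\cdot\epsilon_x(X\cdot Z)\cdot\epsilon_x(Y\cdot Z).
\]
In $\Phi(\Omega)$, let $X,Y,Z$ be the natural extensions of the single gambles
\[
f_1=\mathbf{1}_{\{00\}}-\mathbf{1}_{\{01\}},\qquad f_2=\mathbf{1}_{\{10\}}-\mathbf{1}_{\{11\}},\qquad f_3=-f_1-f_2.
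\]
Their sum vanishes, so the left side is the null element. A non-trivial linear combination of two of them is non-zero and sums to zero on each $x$-block. Any member of $\Lin_x$ that dominates it thus lies in $\Lin^+$. So the right side is the unit, and the inequality fails.
\end{example}

\section{Multivariate Spaces}\label{sec:multi}

On product spaces the criterion becomes the tableau test of \cite{CM,ASU}. For $i\in I$, call two nodes of a tree \emph{$i$-linked} if $i$ belongs to every label on the path between them. The same term applies to anchors through their nodes.

\begin{corollary}\label{co:links}
Let $\Omega=\prod_{i\in I}\Omega_i$ with every $\Omega_i$ infinite, and let $t,t'$ be terms without $0$. Then $t'\le t$ holds in $\Phi(\Omega)$ if and only if some matching sends $i$-linked anchors to $i$-linked anchors for every $i\in I$. In that case the inequality holds for gambles on every multivariate system over $I$.
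\end{corollary}

In the multivariate setting, the information algebra axioms take the following form (see \cite[Section 7]{KCZa} and \cite{CKZa}). Combination is a commutative semigroup operation with null element and unit, and for all $S,T\subseteq I$,
\begin{equation}\label{eq:axioms}
\begin{gathered}
\epsilon_S(0)=0,\qquad\epsilon_S(X)\cdot X=X,\qquad\epsilon_S(\epsilon_S(X)\cdot Y)=\epsilon_S(X)\cdot\epsilon_S(Y),\\
\epsilon_S(\epsilon_T(X))=\epsilon_{S\cap T}(X),\qquad\epsilon_I(X)=X.
\end{gathered}
\end{equation}

To see what they miss, take $I=\{1,2,3\}$ and write $\epsilon_{12}$ for $\epsilon_{\{1,2\}}$, and so on. Given two elements $A,B$, define
\[
X*Y:=\epsilon_{13}\Bigl(\epsilon_{12}\bigl(\epsilon_{13}(X)\cdot\epsilon_{23}(A)\bigr)\cdot\epsilon_{23}\bigl(\epsilon_{12}(B)\cdot\epsilon_{13}(Y)\bigr)\Bigr).
\]
The choice of this operation is suggested by the classical fact that associativity of relational composition cannot be proved with three variables (see \cite{TG}).

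\begin{theorem}\label{th:axioms}
Let $\Sigma_I$ be the set of identities that hold in $\Phi(\Omega)$ for all multivariate $\Omega$ over $I$.
\begin{enumerate}
\item If $|I|=2$, the information algebra axioms imply all of $\Sigma_I$.
\item If $I=\{1,2,3\}$, the identity $(X*Y)*Z=X*(Y*Z)$, in the letters $X,Y,Z,A,B$, belongs to $\Sigma_I$. It fails in a finite atomistic information algebra satisfying \eqref{eq:axioms}.
\item If $I$ is finite and $|I|\ge3$, no finite subset of $\Sigma_I$ implies all of $\Sigma_I$.
\end{enumerate}
\end{theorem}

Items 1 and 3 transfer known results on algebras of relations \cite{HMT,HM} to gambles through Theorem~\ref{th:transfer}. The algebra in item 2 embeds into the set algebra of no multivariate system. Hence Theorem~\ref{th:rep}, unlike the representation by atoms, is not a consequence of $\Phi(\Omega)$ being an atomistic information algebra.

\section{Lower Previsions and Sets of Gamble Sets}\label{sec:other}

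The proofs of the results in Sections~\ref{sec:laws} and~\ref{sec:multi}, apart from Example~\ref{ex:helly}, use nothing about $\Phi(\Omega)$ except \eqref{eq:sandwich}. By item 2 of Theorem~\ref{th:rep}, all of $\Sets(C(\Omega))$ embeds into $\Sets(U)$. So the representation in $\Sets(U)$, and those results, hold for any algebras $\Theta(\Omega)$ that admit embeddings
\[
\Sets(\Omega)\longrightarrow\Theta(\Omega)\longrightarrow\Sets(C(\Omega)).
\]
The algebra $\Phi(\Omega)$ is of this kind, by the last step in the proof of Theorem~\ref{th:rep}.

A first further example is given by the \emph{strictly desirable} sets. These are the coherent $\D$ such that every $f\in\D\setminus\Lin^+$ has $f-\delta\in\D$ for some $\delta>0$. Together with $\Lin$ they are closed under combination, and they correspond to the coherent lower previsions, with a null element added \cite{CKZa}. They are closed under every $\epsilon_x$ because $\Lin_x$ contains the constants. This subalgebra of $\Phi(\Omega)$ contains every $\D_A$, so the results apply to it.

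A second example comes from the theory of choice functions. For $\mathcal{A}\subseteq C(\Omega)$, let $k(\mathcal{A})$ be the family of finite subsets of $\Lin$ that meet every member of $\mathcal{A}$. By the representation theorem of De Bock and de Cooman \cite{DBDC}, the families $k(\mathcal{A})$ with $\mathcal{A}\ne\emptyset$ are exactly the \emph{coherent sets of desirable gamble sets}. Their multivariate information algebra is considered in \cite{DVQ}.

Let $\Gamma(\Omega)$ consist of all $k(\mathcal{A})$, with $0:=k(\emptyset)$ and $1:=k(C(\Omega))$. Define $K_1\cdot K_2$ as the least member of $\Gamma(\Omega)$ including $K_1\cup K_2$, and $\epsilon_x(K)$ as the least member including $\{F\in K:F\subseteq\Lin_x\}$.

\begin{proposition}\label{pr:choice}
For every question system $\Omega$ there are embeddings $\Phi(\Omega)\to\Gamma(\Omega)\to\Sets(C(\Omega))$. Hence $\Gamma(\Omega)$ embeds into the algebra $\Sets(U)$ of Theorem~\ref{th:rep}, and Theorems~\ref{th:transfer}, \ref{th:fixed} and~\ref{th:axioms} hold with $\Gamma$ in place of $\Phi$.
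\end{proposition}

\section{Conclusions}

Coherent sets of gambles can be represented by sets without changing the dependencies among the questions. Over the classes of spaces in Theorem~\ref{th:transfer}, a universal law of combination and extraction therefore needs to be checked only for sets.

Two matters are left open. We have not described all identities of $\Phi(\Omega)$ for a fixed finite $\Omega$, where Example~\ref{ex:helly} shows that they can differ from those of $\Sets(\Omega)$. Also, the signature studied here includes neither conditioning nor the intersection of coherent sets, and our results say nothing about laws involving these operations.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{le:dep}]
Write $U=U(\Omega,J,\kappa)$ and consider a dependency with premise $\varphi$ and conclusion $\psi$. A tuple in $U$ satisfies $\varphi$, or $\psi$, exactly when its values do so at every $s\in\Omega^J$. Constant tuples in $\Omega$ satisfy both formulas.

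Suppose the dependency holds in $\Omega$. For each $a\in\Omega^m$ satisfying $\varphi$, choose witnesses $g_{m+1}(a),\dots,g_n(a)$, taking $g_j(\omega,\dots,\omega)=\omega$. If $\xi_1,\dots,\xi_m\in U$ satisfy $\varphi$, put
\[
\xi_j(s):=g_j(\xi_1(s),\dots,\xi_m(s))\qquad(m<j\le n).
\]
These maps depend on fewer than $\kappa$ coordinates and satisfy \eqref{eq:diag}. They are witnesses for $\psi$ in $U$.

Suppose the dependency holds in $U$, and let $a\in\Omega^m$ satisfy $\varphi$. Choose distinct $j_1,\dots,j_m\in J$. Put $\xi_i(s):=s_{j_i}$ if $(s_{j_1},\dots,s_{j_m})$ satisfies $\varphi$, and $\xi_i(s):=s_{j_1}$ otherwise. Then $\xi_1,\dots,\xi_m$ lie in $U$ and satisfy $\varphi$. Evaluating their witnesses at a point $s$ with $s_{j_i}=a_i$ for all $i$ gives witnesses for $a$.

Finally, let $\Omega=\prod_{i\in I}\Omega_i$ and $\kappa>|I|$. Let $U_i$ be the set of maps $\Omega^J\to\Omega_i$ that depend on fewer than $\kappa$ coordinates and send $(\omega,\omega,\dots)$ to $\omega_i$. The components of a member of $U$ lie in the sets $U_i$. Conversely, any choice of such components defines a member of $U$, since by regularity a union of $|I|$ sets of size less than $\kappa$ has size less than $\kappa$. Thus $U=\prod_iU_i$, and $\equiv_T$ is agreement of the components in $T$.
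\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:step}]
For a gamble $f$ on $\Omega$, let $\overline{f}^{\,r}(\omega)$ be its supremum on $[\omega]_{x_r}$. If $f\in\D_r$, then $\overline{f}^{\,r}\ge f$, so $\overline{f}^{\,r}\in\D_r\cap\Lin_{x_r}$. The hypothesis on $\D_r$ gives
\begin{equation}\label{eq:sup}
\overline{f}^{\,r}\circ\xi_r\in\G\qquad\text{for all }f\in\D_r.
\end{equation}
For fixed $s$, the value $\eta_r(s,v)$ depends only on $v_r$ and ranges over exactly the block $[\xi_r(s)]_{x_r}$. In particular, $\eta_r$ is onto.

Let $\G'$ be the natural extension on $S\times\Omega^R$ of $\G\cup\{f\circ\eta_r:r\in R,\ f\in\D_r\}$. Grouping terms, we see that each $e\in\G'$ either lies in $\Lin^+(S\times\Omega^R)$ or satisfies
\begin{equation}\label{eq:dom}
e\ge g+\sum_{r\in F}f_r\circ\eta_r,
\end{equation}
where $g\in\G\cup\{0\}$, $F\subseteq R$ is finite, $f_r\in\D_r$, and $g\neq0$ or $F\neq\emptyset$.

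\emph{The marginal on $S$.} Let $e\in\G'$ depend only on $s$. If $e$ is non-negative and non-zero, then $e\in\G$. Otherwise take the supremum over $v$ in \eqref{eq:dom}. The coordinates $v_r$ vary independently, so
\[
e\ge g+\sum_{r\in F}\overline{f_r}^{\,r}\circ\xi_r.
\]
The right side lies in $\G$ by \eqref{eq:sup}, hence $e\in\G$. It follows that $0\notin\G'$. So $\G'$ is coherent and has marginal $\G$.

\emph{The image under $\eta_r$.} By construction $\D_r\subseteq(\eta_r)_*\G'$. Conversely, let $f\circ\eta_r\in\G'$, so that $f\ne0$. If $f\circ\eta_r\ge0$, then $f\in\Lin^+(\Omega)\subseteq\D_r$. Otherwise \eqref{eq:dom} holds with $e=f\circ\eta_r$. Put $f_r:=0$ if $r\notin F$. Taking the supremum over all coordinates of $v$ other than $v_r$ gives
\[
(f-f_r)(\eta_r(s,v))\ge g'(s),\qquad\text{where }g':=g+\sum_{q\in F\setminus\{r\}}\overline{f_q}^{\,q}\circ\xi_q\in\G\cup\{0\}.
\]
Let $u(\omega)$ be the infimum of $f-f_r$ on $[\omega]_{x_r}$. Taking the infimum over $v_r$ gives $u\circ\xi_r\ge g'$. Hence $u\circ\xi_r\in\G\cup\{0\}$ and, as $\xi_r$ is onto, $u\in(\xi_r)_*\G\cup\{0\}$. Since $u\in\Lin_{x_r}$, the hypothesis yields $u\in\D_r\cup\{0\}$. Now $f\ge f_r+u\in\D_r\cup\{0\}$ and $f\ne0$, so $f\in\D_r$.
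\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rep}]
Choose an infinite regular cardinal $\kappa$, with $\kappa>|I|$ in the multivariate case. Item 1 then follows from Lemma~\ref{le:dep}, whichever infinite $J$ we construct. For the construction, adjoin to $Q$ a question whose only block is $\Omega$.

\emph{Construction.} We define increasing sets $J_\alpha$ and coherent sets $\G_\alpha$ on $\Omega^{J_\alpha}$, for ordinals $\alpha\le\kappa$, such that $\G_\alpha$ has marginal $\G_\beta$ whenever $\beta<\alpha$. Write $U_\alpha:=U(\Omega,J_\alpha,\kappa)$. With our identification of functions, both $U_\alpha$ and $\G_\alpha$ increase with $\alpha$.

Start with $J_0:=\mathbb{N}$ and $\G_0:=\Lin^+(\Omega^{J_0})$.

Given stage $\alpha<\kappa$, let $R_\alpha$ be the set of all triples $r=(\xi_r,x_r,\D_r)$ with $\xi_r\in U_\alpha$, $x_r\in Q$, $\D_r\in C(\Omega)$ and $\D_r\equiv_{x_r}(\xi_r)_*\G_\alpha$. Let $J_{\alpha+1}$ be the disjoint union of $J_\alpha$ and $R_\alpha$, and obtain $\G_{\alpha+1}$ from Lemma~\ref{le:step}. The map $\eta_r$ in \eqref{eq:eta} satisfies \eqref{eq:diag} and depends on at most one more coordinate than $\xi_r$. Therefore
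\begin{equation}\label{eq:served}
\eta_r\in U_{\alpha+1},\qquad\eta_r\equiv_{x_r}\xi_r,\qquad(\eta_r)_*\G_{\alpha+1}=\D_r.
\end{equation}

At a limit $\alpha\le\kappa$, put $J_\alpha:=\bigcup_{\beta<\alpha}J_\beta$ and let $\G_\alpha$ be the natural extension of $\bigcup_{\beta<\alpha}\G_\beta$. Suppose $e\in\G_\alpha$ depends only on the coordinates in $J_\gamma$, where $\gamma<\alpha$. Either $e$ is non-negative and non-zero, or it dominates a member of $\G_\beta$ for some $\beta$ with $\gamma\le\beta<\alpha$. In the latter case $e\in\G_\beta$. In both cases $e\in\G_\gamma$. Thus $\G_\alpha$ omits $0$ and has the required marginals.

Finally put $J:=J_\kappa$, $\G:=\G_\kappa$ and $U:=U_\kappa$.

\emph{Item 2.} If $\xi\equiv_x\eta$, then $f\circ\xi=f\circ\eta$ for all $f\in\Lin_x$, so $\pi(\xi)\equiv_x\pi(\eta)$.

Conversely, let $\D\equiv_x\pi(\xi)$. Since $\kappa$ is regular and $\xi$ depends on fewer than $\kappa$ coordinates, $\xi\in U_\alpha$ for some $\alpha<\kappa$. Then $\pi(\xi)=\xi_*\G_\alpha$, so $r=(\xi,x,\D)$ belongs to $R_\alpha$. By \eqref{eq:served}, $\eta_r\equiv_x\xi$ and $\pi(\eta_r)=\D$. Hence $\pi([\xi]_x)=[\pi(\xi)]_x$.

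All coherent sets contain the same constant gambles, so they are all equivalent for the adjoined question. Hence $\pi$ is onto.

\emph{Item 3.} Put $\up\D:=\{\D'\in C(\Omega):\D\subseteq\D'\}$, so that $h(\D)=\pi^{-1}(\up\D)$. By item 2, it suffices to show that $\up$ embeds $\Phi(\Omega)$ into $\Sets(C(\Omega))$ and turns arbitrary combinations into intersections. This is the up-set representation of \cite[Section 2.4]{KS}; we check it directly, since our extractions need not commute.

The map is injective, because $\up\Lin=\emptyset$ and a coherent $\D$ is the least member of $\up\D$. The equalities $\up\Lin^+=C(\Omega)$ and $\up\mathcal{C}(\bigcup_j\D_j)=\bigcap_j\up\D_j$ follow from the definitions. If $\D'\equiv_x\D''\supseteq\D$, then $\D\cap\Lin_x\subseteq\D'$, and so $\sigma_x(\up\D)\subseteq\up\epsilon_x(\D)$. The reverse inclusion is trivial for $\D=\Lin$. Otherwise it is the following statement about coherent $\D,\D'$:
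\begin{equation}\label{eq:lift}
\text{if }\D\cap\Lin_x\subseteq\D',\text{ then some coherent }\D''\supseteq\D\text{ satisfies }\D''\equiv_x\D'.
\end{equation}
To prove it, let $\D''$ consist of the sums $f+g$ with $f\in\D\cup\{0\}$ and $g\in(\D'\cap\Lin_x)\cup\{0\}$, not both zero. This set includes $\D$ and $\D'\cap\Lin_x$, and is closed under sums and positive multiples. If such a sum lies in $\Lin_x$, then so does $f$, whence $f\in\D'\cup\{0\}$ and $f+g\in\D'$. Thus $\D''\cap\Lin_x=\D'\cap\Lin_x$, and in particular $0\notin\D''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:atoms}]
Repeat the preceding construction with two changes. Admit only triples in which $\D_r$ is an atom, and at every stage, including the initial and limit stages, enlarge $\G_\alpha$ to a maximal coherent set.

A coherent set that includes an atom equals it. So the enlargement changes neither the marginals $\G_\beta$ nor the images $\D_r$. Since $\G$ is maximal, every $\pi(\xi)$ is an atom. The proof of item 2 now applies unchanged with $\At(\Omega)$ in place of $C(\Omega)$, and item 1 is again Lemma~\ref{le:dep}.
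\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Assign a subset $A_X$ of a question system to each letter $X$. By induction on a term, a point $w$ lies in its value exactly when some realisation sends the root to $w$ and every occurrence of each letter $X$ into $A_X$. Recall that for sets $t'\le t$ says that the value of $t$ is included in that of $t'$. It follows that $t'\le t$ holds in the set algebra of any system satisfying some $\Delta_\mu$.

Suppose $\Omega$ satisfies $\Delta_\mu$. So does every $\Omega^n$, by choosing witnesses componentwise, and so does the system that Theorem~\ref{th:rep} associates with $\Omega^n$. By \eqref{eq:sandwich}, the inequality holds in $\Phi(\Omega^n)$ and in $\Sets(\Omega^n)$ for every $n\ge1$.

Suppose now that $\Omega$ satisfies no $\Delta_\mu$. If there is no matching, some letter occurs in $t'$ and not in $t$. Assigning $\emptyset$ to it and $\Omega$ to the other letters refutes the inequality in $\Sets(\Omega)$.

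Otherwise list the matchings as $\mu_1,\dots,\mu_n$. For each $j$ choose a realisation $\rho_j$ of $t$ at which $\Delta_{\mu_j}$ fails. Then $\rho=(\rho_1,\dots,\rho_n)$ is a realisation of $t$ in $\Omega^n$. Put
\[
A_X:=\{\rho(a):a\text{ is an occurrence of }X\text{ in }t\}.
\]
The image of the root under $\rho$ lies in the value of $t$. If it lay in the value of $t'$, there would be a realisation $\rho'$ of $t'$ and a matching $\mu_j$ with $\rho'(a)=\rho(\mu_j(a))$ for all anchors $a$. The $j$th component of $\rho'$ would contradict the choice of $\rho_j$. So the inequality fails in $\Sets(\Omega^n)$, and therefore in $\Phi(\Omega^n)$. This proves item 1.

If no letter occurs twice in $t$, there is at most one matching, so $n=1$ above. If $\Omega^2\cong\Omega$, then $\Omega^n\cong\Omega$. In both cases the failure occurs in $\Sets(\Omega)$ and in $\Phi(\Omega)$, which proves item 2.
\end{proof}

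\begin{proof}[Proof of Corollary~\ref{co:ci}]
The elements with support $x$ are the values of $\epsilon_x(X)$. In items 1 and 2 the right side is always below the left side, because extraction is monotone and $\epsilon_z(X)\le X$. We apply item 2 of Theorem~\ref{th:fixed} to the remaining inequalities.

For item 1 the inequality is $\epsilon_{y\vee z}\epsilon_x(X)\le\epsilon_{y\vee z}\epsilon_z\epsilon_x(X)$. Its dependency says that
\[
w_0\equiv_{y\vee z}w_1\equiv_zw_2\equiv_xw_3\quad\text{implies}\quad w_0\equiv_{y\vee z}w\equiv_xw_3\text{ for some }w.
\]
By transitivity, this is equivalent to requiring that $w_0\equiv_zw_2$ imply $w_0\equiv_{y\vee z}w\equiv_xw_2$ for some $w$. That is $x\bot y\mid z$.

For item 2 the inequality is $\epsilon_z(\prod_j\epsilon_{x_j}(X_j))\le\prod_j\epsilon_z\epsilon_{x_j}(X_j)$. Its dependency says that if $w_0\equiv_zw_j\equiv_{x_j}w_j'$ for all $j$, then some $w\equiv_zw_0$ satisfies $w\equiv_{x_j}w_j'$ for all $j$. That is $\bot\{x_1,\dots,x_n\}\mid z$.

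In item 3 both trees are paths. The dependencies of the two inequalities are the two inclusions between the relational products.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:links}]
In a product space, a map on the nodes of a tree is a realisation exactly when, for each $i$, its $i$th component is constant on the classes of $i$-linked nodes.

Suppose $\mu$ preserves links and $\rho$ realises $t$. On an $i$-class of $t'$ containing an anchor $a$, give $\rho'$ the $i$th component of $\rho(\mu(a))$. This does not depend on the choice of $a$. On the other $i$-classes choose any constant. Then $\rho'$ witnesses $\Delta_\mu$, in any multivariate system over $I$.

Conversely, suppose $a,b$ are $i$-linked and $\mu(a),\mu(b)$ are not. Since $|\Omega_i|\ge2$, some realisation of $t$ has different $i$th components at $\mu(a)$ and $\mu(b)$, and $\Delta_\mu$ fails.

As all factors are infinite, $\Omega^2\cong\Omega$. Both claims now follow from Theorem~\ref{th:fixed}.
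\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:axioms}]
By Theorem~\ref{th:transfer}, $\Sigma_I$ is the set of identities of the set algebras of multivariate systems over $I$.

\emph{Item 1.} We use the classical representation in dimension two (see \cite{HMT}). Let $I=\{1,2\}$ and consider an algebra with more than one element that satisfies the axioms. By \cite[Theorem 2.16 and Section 2.4]{KS}, it embeds into $\Sets(W)$, where $W$ is the set of its non-null elements, $\equiv_T$ is the kernel of $\epsilon_T$, and $\equiv_\emptyset$ is the relational product of $\equiv_{\{1\}}$ and $\equiv_{\{2\}}$. Here $\equiv_I$ is equality.

The algebra $\Sets(W)$ is the direct product of the set algebras of the $\emptyset$-blocks. Identities are preserved by products, so we may assume that there is only one such block. Let $P_i$ be the set of $\{i\}$-blocks. Every $a\in P_1$ meets every $b\in P_2$. Choose a group $G$ with $|G|\ge|W|$ and surjections $p_{ab}:G\to a\cap b$. The map
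\[
(P_1\times G)\times(P_2\times G)\to W,\qquad((a,g),(b,g'))\mapsto p_{ab}(gg'),
\]
is a covering: with $(a,g)$ fixed its range is $a$, and with $(b,g')$ fixed its range is $b$. Hence $\Sets(W)$ satisfies $\Sigma_I$, and so does the given algebra.

\emph{Item 2.} In $\Sets(W_1\times W_2\times W_3)$, write $X_{13}$ for the projection of $X$ onto $W_1\times W_3$, and similarly for the other projections. Put
\[
N:=\{(c,a)\in W_3\times W_1:(b,c)\in A_{23}\text{ and }(a,b)\in B_{12}\text{ for some }b\in W_2\}.
\]
A point $(a,b,c)$ lies in $X*Y$ exactly when there are $c',a'$ with $(a,c')\in X_{13}$, $(c',a')\in N$ and $(a',c)\in Y_{13}$. So $X*Y$ is the cylinder over the relational product $X_{13};N;Y_{13}$. Both sides of the identity are then the cylinder over $X_{13};N;Y_{13};N;Z_{13}$, and the identity belongs to $\Sigma_I$.

For the counterexample, consider the Latin square
\[
\begin{array}{c|ccccc}
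\diamond&0&1&2&3&4\\\hline
0&0&1&2&3&4\\
1&1&0&3&4&2\\
2&2&4&0&1&3\\
3&3&2&4&0&1\\
4&4&3&1&2&0
\end{array}
\]
and let $W$ be its set of $25$ cells. Let $\equiv_{12}$, $\equiv_{23}$ and $\equiv_{13}$ mean having the same row, column and entry, respectively. Let $\equiv_I$ be equality, and let $\equiv_T$ have a single block if $|T|\le1$.

The first three identities in \eqref{eq:axioms} hold for all saturation operators, and $\sigma_I$ is the identity. The equality $\sigma_S\sigma_T=\sigma_{S\cap T}$ is immediate unless $S,T$ are distinct two-element sets. In that case it holds because each $S$-block meets each $T$-block. Thus $\Sets(W)$ satisfies the axioms. It is atomistic, with the singletons as atoms.

Let $A$ be column $0$, let $B$ be row $0$, and let $Z_c$ be the set of cells with entry $c$. Then $\sigma_{12}(Z_c\cap A)$ is row $c$ and $\sigma_{23}(B\cap Z_d)$ is column $d$. Hence $Z_c*Z_d=Z_{c\diamond d}$. But $(1\diamond1)\diamond2=2$ and $1\diamond(1\diamond2)=4$.

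\emph{Item 3.} We use the theorem of Hodkinson and Mikul\'as \cite{HM}: for finite $n\ge3$, the subreducts of the $n$-dimensional representable cylindric algebras, to any signature that includes intersection and the cylindrifications, have an equational theory that is not finitely based.

Take the signature consisting of intersection, the two constants and the cylindrifications. The theory in question is that of the algebras of all subsets of cubes $V^I$, with $|I|=n$. Every product over $I$ is covered by a cube, through surjections $V\to\Omega_i$. So cubes and arbitrary products give the same identities. The cylindrifications are the operators $\sigma_{I\setminus\{i\}}$, and $\sigma_T$ is the composition of those with $i\notin T$. Substituting these compositions into a finite basis for $\Sigma_I$ would give a finite basis for that theory, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:choice}]
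For a family $H$ of finite sets of gambles, let $m(H)$ be the set of coherent $\D$ that meet every member of $H$. The maps $k$ and $m$ form a Galois connection. So $k(m(H))$ is the least member of $\Gamma(\Omega)$ including $H$, we have $m(k(m(H)))=m(H)$, and $k(m(K))=K$ for $K\in\Gamma(\Omega)$. It follows that $m$ is injective on $\Gamma(\Omega)$ and turns combination into intersection. Also $m(0)=\emptyset$ and $m(1)=C(\Omega)$.

The set $m(\epsilon_x(K))$ consists of the coherent sets that meet every $F\in K$ with $F\subseteq\Lin_x$. It therefore includes $\sigma_x(m(K))$. Conversely, let $\D'\in m(\epsilon_x(K))$. No finite $F\subseteq\Lin_x\setminus\D'$ belongs to $K=k(m(K))$, so each such $F$ is disjoint from some member of $m(K)$.

View sets of gambles as points of the compact space $\{0,1\}^{\Lin}$. The set $m(K)$ is closed, since each instance of a coherence condition, and each condition of meeting a finite set, involves finitely many coordinates. By compactness, some $\D\in m(K)$ is disjoint from all of $\Lin_x\setminus\D'$. That is, $\D\cap\Lin_x\subseteq\D'$. By \eqref{eq:lift} there is a coherent $\D''\supseteq\D$ with $\D''\equiv_x\D'$. Then $\D''\in m(K)$, so $\D'\in\sigma_x(m(K))$. Hence $m$ embeds $\Gamma(\Omega)$ into $\Sets(C(\Omega))$.

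Finally, for $\D\in\Phi(\Omega)$ the family $k(\up\D)$ contains $\{f\}$ for every $f\in\D$, so $m(k(\up\D))=\up\D$. Since $\up$ and $m$ are embeddings, so is $\D\mapsto k(\up\D)$. The remaining claims follow from the first paragraph of Section~\ref{sec:other}.
\end{proof}

\end{document}
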